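# Failing Synapses Slow Down the Precise Emulation of Hopfield Nets in Single-Spike Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Natschläger showed that one round of firing, with $O(n^2)$ reliable synapses, emulates a step of any $n$-unit Hopfield net with arbitrary precision. We determine how much of this survives when each synapse fails independently with a fixed probability $0<p\le 1/2$. Our neurons fire at most once per step. Their postsynaptic potentials are piecewise linear, and the pieces count towards the size of the network.

For densely connected Hopfield nets whose nonzero weights lie within a polynomial factor of 1, the fastest networks of polynomial size take $\Theta(1+\min\{b/\log n,\ \log n/\log\log n\})$ synaptic delays to perform a step with $b$ bits of precision. For exact emulation the optimum is $(1+o(1))\log n/\log\log n$. The lower bounds hold for all architectures and for arbitrary real efficacies and delays.

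If the size may not grow with the precision, the latter lower bound extends to leaky integrate-and-fire neurons with current-based synapses. Twice as many delays suffice for arbitrary precision whenever postsynaptic potentials start linearly. Our constructions assume jitter-free timing, unrestricted efficacies and a sufficiently short coding interval.

## 1 Introduction

Many central synapses release transmitter for only a fraction of the spikes that reach them [Hessler et al., 1993]. This is a particular problem for temporal coding, where a single spike carries an analog value.

[Maass and Natschläger, 1997], building on [Maass, 1997], proved that spiking neurons can emulate every Hopfield net with saturated linear units in temporal coding. A step takes one round of firing, and the error can be made arbitrarily small *without enlarging the network*. The proof takes transmission to be reliable. In the accompanying simulations each synapse fails with probability 15%, each connection has three synapses, and binary patterns are still recalled. In this article we ask whether multiple synapses, or any other redundancy, can make the theorem itself tolerate failures.

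Averaging over $l$ parallel synapses leaves an error of order $l^{-1/2}$. One can do much better, because a synapse that works transmits a firing time exactly. We show that $O(n^2\log^2 n)$ failing synapses suffice for arbitrary precision. What cannot be preserved is speed.

Our main result says that a single-spike network of size $S$ with piecewise linear potentials, running for $d$ synaptic delays, can add at most $(20\ln S/p)^d$ analog values unless it accepts an error of $S^{-10d}$ relative to the weights. Thus arbitrary precision at polynomial size costs $(1-o(1))\log n/\log\log n$ delays for a dense net. We match this bound, including its leading constant, and we determine the optimal time for every finite precision up to a constant factor.

Earlier work on analog computation with failing connections relies mostly on averaging. This includes the population code of [Maass and Natschläger, 2000] and the approximation theorems for dropout networks of [Manita et al., 2022]. [Yao, 2026] gives rates for Sobolev classes and lower bounds, among them a cut-set bound that is logarithmic in the inverse error probability.

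Closest to our constructions is [Zlokapa et al., 2022], where the scheme of [von Neumann, 1956] is adapted to protect the analog output of a ReLU unit by recursive medians. In that construction a unit fails as a whole, whereas here each term of a sum fails separately. For Boolean computation, [Reischuk, 1998] showed that noise makes large fan-in useless in AND/OR circuits, but not in threshold circuits with known error rates.

Our lower bound has the form of the parity bound of [Håstad, 1986], but it concerns analog inputs and its proof is different. Counting linear pieces, as in [Telgarsky, 2016, Singh et al., 2026, Dold et al., 2026], cannot by itself give such a bound, since a weighted sum has only one piece. We use that technique to pass from firing times to their gradients. We then show that failing synapses can rarely assemble a prescribed gradient from many independent parts. We know of no earlier result in which failing connections force unbounded depth for a linear function.

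Section 2 contains the lower bound and Section 3 the matching constructions. We draw conclusions in Section 4. Two technical lemmas are proved in Appendix A.

## 2 Theoretical Result

Let $\mathcal H$ be a Hopfield net with $n$ units, real weights $w_{ij}$ and synchronous update $x_i\mapsto\sigma(\sum_j w_{ij}x_j)$, where $\sigma(z)=\max(-1,\min(1,z))$.

A *network* is a finite directed multigraph of neurons and synapses. Cycles are allowed. The unit of time is a lower bound on all synaptic delays. A synapse $e$ has a source $u(e)$ and a right-continuous *response function* $f_e$. This function has a finite nonempty set of *breakpoints*, all at least 1, and vanishes before the first of them. Independent variables $B_e\in\{0,1\}$ with $\Pr[B_e=0]=p\in(0,1/2]$ tell which synapses work. A non-input neuron $v$ with threshold $\theta_v>0$ fires at time

$$t_v=\min\Big\{t:\ \sum_{e\text{ into }v}B_e\,f_e(t-t_{u(e)})\ge\theta_v\Big\},\tag{2.1}$$

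or never if there is no such $t$. The *size* of the network is the number of neurons plus the total number of breakpoints.

The network has *order* $D$ if for each $v$ there is a polynomial $\chi_v$ of degree $D\ge1$ with real roots such that every piece of every response function into $v$ solves $\chi_v(d/d\tau)f=0$. Piecewise linear networks have order 2. So do the alpha functions and double exponentials of leaky integrate-and-fire neurons. Passive compartmental neurons with exponential synaptic currents have an order bounded by the number of compartments plus the number of synaptic time constants.

An input $x\in[-1,1]^n$ is presented by $n$ neurons firing at times $-c\,x_j$, where $0<c<1/4$. A further input neuron, the *reference*, fires at time 0. Later clock spikes can be modeled as delayed copies of its spike. The $i$-th output neuron represents $y_i$ by firing at time $T-c\,y_i$, for a fixed $T$. The network has *duration* $d$, a positive integer, if $T\le d+1/4$. It *emulates $\mathcal H$ with precision $\varepsilon\in[0,1]$ and error probability $\delta$* if for every $x$, with probability at least $1-\delta$, all outputs satisfy $|y_i-\sigma(\sum_jw_{ij}x_j)|\le\varepsilon$.

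**Theorem 2.1** *Suppose that the weight vector $w$ of some unit of $\mathcal H$ has $m$ entries of absolute value at least $\gamma\max(1,\|w\|_1)$, where $\gamma>0$. Let a network of order $D$, duration $d$ and size at most $S$, where $S\ge4$, emulate $\mathcal H$ with precision $\varepsilon$ and error probability $1/2$. Then*

$$m\le\Big(\frac{10D\ln S}{p}\Big)^{d}\qquad\text{or}\qquad \varepsilon\ge\frac{\gamma}{K\,S^{3d+3}},$$

*where $K<\infty$ depends only on $S$ and $D$. For piecewise linear networks one can instead take $K=S^{4d}$, so that*

$$\ln S\ \ge\ \min\Big\{\frac{p\,m^{1/d}}{20},\ \frac{\ln(\gamma/\varepsilon)}{10d}\Big\}.\tag{2.2}$$

*This remains true if each neuron may have one incoming synapse that never fails.*

We may assume $\varepsilon>0$. Divide time into *windows* $W_s=[s-c,\,s+1-c)$. Exactly the input neurons fire in $W_0$, and a spike in $W_s$ depends only on spikes in earlier windows. A correct output spike occurs before $W_{d+1}$, since $T+2c<d+1-c$.

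For a fixed failure pattern $B$ put $g_v=-\nabla_x t_v/c$. For input neurons this *gradient* is a coordinate vector or zero. For the output neuron of the chosen unit it is the gradient $g_{\rm out}$ of the output value. The first lemma describes how gradients propagate.

**Lemma 2.2** *Almost every input $x$ is* regular *in the following sense. For every $B$, each neuron that fires at $x$ has a continuously differentiable firing time near $x$. Moreover, each neuron $v$ that fires in a window $W_s$ with $s\ge1$ is of one of two types.*

*(a) $g_v=g_u$ for a neuron $u$ that fires before $W_s$.*

*(b) There are numbers $\nu_0,\dots,\nu_{D-1}$, and a breakpoint $\beta$ of a synapse into $v$ whose source $u$ fires before $W_s$, such that with $t^*_v=t_u+\beta$*

$$g_v=\sum_e B_e\Big(\sum_{i<D}\nu_i\,f_e^{(i)}(t_v^*-t_{u(e)})\Big)\,g_{u(e)}.\tag{2.3}$$

*Here $e$ ranges over the synapses into $v$ whose sources fire before $W_s$, and derivatives are taken from the right.*

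The second lemma says that a precise output has a precise gradient. Put $\rho=1/\max(1,\|w\|_1)$ and $\eta_0=KS^3\varepsilon/\rho$.

**Lemma 2.3** *There is a regular input $x$ for which, with probability at least $1/4$, the output neuron fires before $W_{d+1}$ and $\|g_{\rm out}-w\|_2<\eta_0$.*

The third lemma is the core of the argument. A random binary vector rarely lies in a fixed subspace of large codimension [Odlyzko, 1988]. We need an approximate version in which the coefficients are unbounded and are chosen *after* the failures are known. The proof uses the maximal-volume principle, as for the barycentric spanners of [Awerbuch and Kleinberg, 2008].

**Lemma 2.4** *Let $E$ be a set of at most $S$ synapses that can fail, and let $U\subseteq\mathbb R^E$ be a subspace of dimension at most $k$. Let $w$ and $h_e$, $e\in E$, be vectors in a Euclidean space. Let $\eta>0$ and let $r\ge1$ be an integer. Suppose that $w$ has distance at least $S^3\eta$ from every span of at most $r$ of the $h_e$. Then*

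$$\Pr\Big[\exists\,a\in U:\ \Big\|w-\sum_eB_e\,a_e\,h_e\Big\|<\eta\Big]\le S^{4k}(1-p)^r .$$

**Proof:** Delete every $e$ for which $a_e=0$ throughout $U$. Consider a pattern $B$ in the event. Since the inequality is strict, it has a witness $a$ with all $a_e\ne0$. By hypothesis the $h_e$ then span a space of dimension greater than $r$. We associate with $a$ a set $R$ of $r$ synapses.

Call $J\subseteq E$ a *basis* if the coordinate functionals indexed by $J$ form a basis of the dual of $U$. Then $a_e=\sum_{j\in J}\psi_{ej}a_j$, with coefficients $\psi_{ej}$ that depend only on $J$. Choose $J$ to maximize $|\det J|/\prod_{j\in J}|a_j|$, where $\det J$ is the determinant of these functionals in fixed coordinates. Exchanging $j$ for $e$ multiplies this quantity by $|\psi_{ej}a_j/a_e|$. Hence

$$|\psi_{ej}\,a_j|\le|a_e|\qquad\text{for all }e\in E,\ j\in J.\tag{2.4}$$

Put $y_{ej}=\psi_{ej}a_jh_e$, so that $\sum_jy_{ej}=a_eh_e$. Choose $r$ of the vectors $y_{ej}$ that span a parallelepiped of maximal volume. This volume is positive, so the chosen vectors belong to $r$ different synapses. These form $R$.

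If $r_j$ of the vectors in a selection have second index $j$, its volume is $\prod_j|a_j|^{r_j}$ times a factor that does not depend on $a$. We can therefore fix in advance one best selection for each $J$ and each tuple $(r_j)$, and always choose among these. So at most $S^k(S+1)^k$ different sets $R$ occur.

For $e\in R$ let $V_e$ be the span of the $h_{e'}$ with $e'\in R\setminus\{e\}$. We claim that

$$|a_e|\operatorname{dist}(h_e,V_e)\ge2\eta .\tag{2.5}$$

Otherwise, by (2.4), the chosen vector belonging to $e$ is within $2\eta$ of $V_e$. By maximality of the volume, so is every $y_{e'j}$. There are at most $S^2$ of these vectors. Thus $w$ has distance less than $(2S^2+1)\eta\le S^3\eta$ from $V_e$, contrary to the hypothesis.

Now fix one of the possible sets $R$ and the values of $B$ outside $R$. We count the patterns on $R$ that have a witness associated with $R$. For $e\in R$ let $\varphi_e$ be the linear functional of norm $1/\operatorname{dist}(h_e,V_e)$ that vanishes on $V_e$ and has $\varphi_e(h_e)=1$. Then

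$$L_e(a)=\varphi_e(w)-\sum_{e'\notin R}B_{e'}\,a_{e'}\,\varphi_e(h_{e'})$$

is a fixed affine function on $U$. Applying $\varphi_e$ to the error vector and using (2.5) gives $|L_e(a)-B_ea_e|<|a_e|/2$. So the numbers $a_e$ and $L_e(a)-a_e/2$ are nonzero, and their signs determine $B_e$.

At most $2S$ hyperplanes divide $U$ into at most $(2S+1)^k$ open cells. Hence at most that many patterns on $R$ qualify. Each has probability at most $(1-p)^r$. The lemma follows from $S(S+1)(2S+1)\le S^4$. ∎

**Proof of Theorem 2.1:** Fix the input $x$ of Lemma 2.3. Put $\eta_i=S^{3i}\eta_0$ and

$$\lambda=1+\lceil 9D\ln S/p\rceil\le 10D\ln S/p .$$

For $0\le i\le d$ let $A_i$ be the event that $w$ has distance less than $\eta_i$ from the span of the gradients of at most $\lambda^i$ neurons that fire before $W_{d-i+1}$. We know that $\Pr[A_0]\ge1/4$. We will show for $i<d$, with $k=\lambda^i$, that

$$\Pr[A_i\setminus A_{i+1}]\le S^{-2k}.\tag{2.6}$$

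Let $s=d-i$, and suppose that $A_i$ holds. Sort the at most $k$ neurons that witness this into two sets $I$ and $F$.

- A neuron that fires before $W_s$ goes into $F$.
- A neuron of type (a) in $W_s$ is replaced by the earlier neuron with the same gradient, which goes into $F$.
- A neuron of type (b) in $W_s$ goes into $I$, and we record its breakpoint. If it has a non-failing synapse whose source fires before $W_s$, that source goes into $F$.

Then $|I|,|F|\le k$. A breakpoint identifies its synapse and hence its neuron, so there are at most $(S+1)^{2k}\le S^{3k}$ possible records.

Fix a record, and condition on all $B_e$ except those of the synapses into $I$. This determines the behavior of the network $\mathcal N'$ obtained by deleting $I$. Whenever the record occurs, the neurons of $I$ fire no earlier than $s-c$. For inputs near $x$ they then influence no neuron before time $s-c+1/2$. So the neurons that fire before $W_s$, their firing times and their gradients are the same as in $\mathcal N'$.

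We may therefore read the following objects off $\mathcal N'$; if they are undefined there, the record cannot occur. Let $E$ consist of the synapses into $I$ that can fail and whose sources fire before $W_s$. For each $v\in I$ and $0\le j<D$, form the vector in $\mathbb R^E$ with entries $f_e^{(j)}(t^*_v-t_{u(e)})$ on the synapses into $v$ and zero elsewhere. Let $U$ be the span of these at most $Dk$ vectors. Let $\Pi$ be the orthogonal projection whose kernel is spanned by the gradients of $F$, and put $h_e=\Pi g_{u(e)}$. All of these are fixed by the conditioning, while the $B_e$ with $e\in E$ remain independent.

If $A_i$ holds with this record, (2.3) gives an $a\in U$ with $\|\Pi w-\sum_eB_ea_eh_e\|<\eta_i$. If in addition $A_{i+1}$ fails, then $\Pi w$ has distance at least $S^3\eta_i$ from every span of at most $r=(\lambda-1)k$ of the $h_e$. The latter property depends only on the conditioning. So Lemma 2.4 and a union bound over records give

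$$\Pr[A_i\setminus A_{i+1}]\le S^{3k}\,S^{4Dk}\,e^{-p(\lambda-1)k}\le S^{(3-5D)k},$$

which proves (2.6).

The bounds (2.6) add up to at most $\sum_{k\ge1}16^{-k}<1/4$. Hence $A_d$ has positive probability, and $w$ is within $\eta_d$ of the span of at most $\lambda^d$ coordinate vectors. If $m>\lambda^d$, one of the $m$ large entries is missed. Then $\gamma/\rho<\eta_d=KS^{3d+3}\varepsilon/\rho$, as claimed. Inequality (2.2) follows with $D=2$ and $7d+3\le10d$. ∎

**Remark 2.5** The non-failing synapses let us treat repeated firing, with independent failures for each transmission. We require an absolute refractory period $\tau_{\rm ref}\ge1$, no other after-effect of a spike, and postsynaptic potentials that last at most $\tau_{\rm ref}$. The output is read from the first spike.

Replace each non-input neuron by $d$ copies, one for each of its spikes before $W_{d+1}$, and connect all copies of connected neurons. Raise the threshold of each copy but the first by a constant that exceeds every attainable potential. Let the preceding copy cancel this increase after time $\tau_{\rm ref}$ through a non-failing synapse with a step response.

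A postsynaptic potential can then matter only for the first copy that has not fired before its onset. So giving the copies independent failures does not change the distribution of the spikes before $W_{d+1}$. Theorem 2.1 applies with size $O(d^2S)$ and order $D+1$, and piecewise linear networks stay piecewise linear.

## 3 Constructions with Multiple Synapses

Our first construction makes the same assumption on postsynaptic potentials as [Maass and Natschläger, 1997]. We say that they *start linearly* if there is a $\Delta>0$ such that $f_e(\tau)=\alpha_e\max(0,\tau-d_e)$ for $\tau\le d_e+\Delta$. The slope $\alpha_e\in\mathbb R$ and the delay $d_e\ge1$ can be chosen freely, and the later course of $f_e$ is arbitrary.

**Theorem 3.1** *Let $\mathcal H$ be any Hopfield net with $n\ge2$ units, let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and assume that postsynaptic potentials start linearly. For sufficiently small $c$, each of the following feedforward networks exists and emulates $\mathcal H$ with precision $\varepsilon$ and error probability $\delta$.*

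*(a) For every integer $2\le k\le n$, a network of duration $2\lceil\log n/\log k\rceil+14$ with $O(n^2k^3(1-p)^{-k}\log^2(n/\delta))$ neurons and synapses. Its graph does not depend on $\varepsilon$.*

*(b) For every integer $h\ge1$, a network of duration $O(h)$ with $O(hn^4M^2\log^2(hnM/\delta))$ neurons and synapses. Here $M=\lceil(2n\Lambda/\varepsilon)^{1/h}\rceil$ and $\Lambda=\max(1,\max_{ij}|w_{ij}|)$.*

**Proof:** We work with an *ideal* feedforward network. Its thresholds are 1, its responses are unbounded ramps $\alpha_e\max(0,\tau-d_e)$, and its delays may be negative. A value is represented by a spike at that very time. The change of sign is harmless because the update map of $\mathcal H$ is odd. Delays add constants to values, and the reference supplies constant values.

An ideal network of depth $d$ yields a real one of duration $d$. Number its layers so that the inputs lie in layer 0 and the outputs in layer $d$. Let ideal time $t$ in layer $\ell$ correspond to real time $(1+\frac1{4d})\ell+ct$, and transform slopes and delays accordingly. For small $c$ all delays become at least 1.

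Let $H$ bound the absolute values of the ideal delays. In layer $\ell$ no potential starts before ideal time $-1-\ell H$. No spike in that layer after time $2+(d-\ell)H$ affects the outputs up to time 2. So only ramp segments of length $3+dH$ matter, and it suffices that $c(3+dH)\le\Delta$.

A *bundle* consists of $l$ identical synapses. Assume for now that at least one synapse works in each bundle. We build gates for inputs in a known range $[-Z,Z]$. Their accuracy is governed by a parameter $\eta\le1/8$ that affects only slopes. The first two gates implement primitives familiar from race logic and from [Smith, 2018].

*Minimum (depth 1).* A neuron receives a bundle of slope $1/\eta$ from each source. It fires within $\eta$ after the earliest arrival.

*Veto (depth 1).* A neuron receives a *signal* at time $t_a$ through a bundle of slope $1/\eta$, and a *veto* at time $t_b\le\infty$ through a bundle of slope $-l/\eta$. Its potential does not increase after $t_b$. So it fires in $[t_a,t_a+\eta]$ or not at all. It fires if $t_a+\eta\le t_b$, and it stays silent if $t_b\le t_a$ or if no signal arrives.

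*Mean of $k$ values (depth 2).* Take $\lceil l(1-p)^{-k}\rceil$ *trial* neurons. Each has a single synapse from each source, with slope $1/(kA)$ and delay $-A$, where $A>2Z$. A trial is *intact* if all its incoming synapses work. An intact trial fires exactly at the mean. Any other trial has a smaller potential and fires no earlier. A minimum gate over the trials therefore has error at most $\eta$ if one trial is intact.

*Multiplication by a constant $a$ (depth 4).* The cases $a=0,1$ are trivial. Otherwise take $4l$ trials. Each has one synapse of slope $a/A$ from the source and one of slope $(1-a)/A$ from the reference, both with delay $-A$. For large $A$, an intact trial with input $z$ fires at time $az$.

Suppose that only one synapse of a trial works, with slope $a'/A$. Then $a'\ne1$. The trial never fires if $a'<0$, and otherwise fires within $Z$ of $A(1/a'-1)$. For large $A$ this is outside $[-Z',Z']$, where $Z'=|a|Z+2$.

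We must remove the spikes that come too early. Give each trial a veto gate with the trial as signal and the constant $-Z'+1$ as veto. This detector fires exactly when the trial is early. A second veto gate has the trial as signal and the detector, with delay $-1$, as veto. It relays precisely the spikes that are not early. A minimum gate over these relays has error at most $2\eta$ if one trial is intact.

A bundle fails completely with probability at most $2^{-l}$. A mean or multiplication gate has no intact trial with probability at most $e^{-l}$. Finally, $\sigma(z)=-\min(1,-\min(1,z))$ can be computed in depth 10.

(a) Put $h=\lceil\log n/\log k\rceil$. For unit $i$ multiply each $x_j$ by $k^hw_{ij}$. Average the products in a $k$-ary tree of height $h$, padded with zeros, and apply $\sigma$. The tree has at most $2n$ gates, and the total depth is $4+2h+10$.

There are $O(n^22^kl)$ bad events, so $l=O(k+\log(n/\delta))$ makes their total probability at most $\delta$. The number of synapses is $O(n^2kl^2(1-p)^{-k})$. If no bad event occurs, the total error is at most $C\eta$ with $C$ independent of $\eta$, because the exact operations are Lipschitz. We take $\eta\le\varepsilon/C$.

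(b) We split values into digits and restore the digit sums by rounding, in the spirit of [Sarpeshkar, 1998]. This needs two more gates.

*Rounding (depth 6).* Let $Z$ be an integer. For each integer $|q|\le Z+1$ take a veto gate with the constant $q-\frac12$ as signal and $z$ as veto. Send its spike with delay $\frac12-2q$ to a common minimum gate. That gate fires within $2\eta$ of $-q^*$, where $q^*$ is the largest $q$ whose veto gate fired. We have $|q^*-z|\le\frac12+\eta$. Multiplication by $-1$ gives $q^*$ up to $O(\eta)$.

*Coarse sum of $n$ values (depth 5).* A neuron receives $L$ synapses from each source, with slope $1/((1-p)LnA)$ and delay $-A$, where $A=4Z$. Put $\xi=1/(64nZ)$. By Hoeffding's inequality, some $L=O(l/\xi^2)$ ensures that a given source has $(1\pm\xi)(1-p)L$ working synapses, except with probability $2^{-l}$.

If this holds for all sources, the potential is within a factor $1\pm\xi$ of its expectation. The expectation is nondecreasing, and it equals $1+(t-\bar z)/A$ within $2Z$ of the mean $\bar z$. So the neuron fires within $2\xi A$ of $\bar z$. Multiplication by $n$ gives the sum with error at most $1/8+O(\eta)$.

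For unit $i$ compute $z_j^0=w_{ij}x_j/\Lambda$. For $s=1,\dots,h$ round $Mz_j^{s-1}$ to an integer $q_j^s$, and compute $z_j^s=Mz_j^{s-1}-q_j^s$. Sums of two values are obtained from means. For small $\eta$ we have $|z_j^s|\le1$ and $|q_j^s|\le M+1$, whichever integers the gates select. A coarse sum followed by rounding yields the integer $Q_s=\sum_jq_j^s$ up to $O(\eta)$. Moreover

$$\Big|\sum_jw_{ij}x_j-\Lambda\sum_{s=1}^hM^{-s}Q_s\Big|\le n\Lambda M^{-h}\le\varepsilon/2 .$$

We accumulate the second sum one term at a time and apply $\sigma$. For small $\eta$ the gates contribute at most a further $\varepsilon/2$. The depth is $O(h)$, the number of synapses is $O(hn^4M^2l^2)$, and $l=O(\log(hnM/\delta))$ suffices. ∎

The network of part (a) spends two delays on each level of its tree. If we may design the response functions, one delay is enough, and the emulation becomes exact. These response functions are artificial. Their purpose is to show how close (2.2) is to the truth.

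**Theorem 3.2** *Let $\mathcal H$ be any Hopfield net with $n$ units, let $2\le k\le n$ be an integer, and let $0<\delta\le1/2$. For sufficiently small $c$, some piecewise linear network of duration $\lceil\log n/\log k\rceil+1$ emulates $\mathcal H$ with precision $0$ and error probability $\delta$. Its size is $O(n^2k\,l^{2k+3})$, where $l=O(\log(n/\delta))$.*

**Proof:** We again use ideal time, now with arbitrary piecewise linear responses and thresholds. For each unit take a $k$-ary tree of height $h=\lceil\log n/\log k\rceil$, padded with zeros, whose nodes compute the partial sums of $\sum_jw_{ij}x_j$. Let $Z\ge1$ bound the absolute values of all partial sums. Each node is a single neuron, with one bundle from each child and a bundle number $k+1$ from the reference. Choose $l$ so that, with probability $1-\delta$, every bundle has a working synapse.

Put $M=l^{k+1}$ and $P_s=20Z\,M^{h-s}$. We arrange that a neuron on level $s$ with value $z$ fires at time $P_s\,o+z$ for some *offset* $o\in\{0,\dots,M-1\}$. The inputs, on level 0, have offset 0. The neuron will try all possible counts of working synapses in successive time slots, and fire in the slot that matches.

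Let the neuron have to compute $z=\sum_{j\le k}a_jz_j$. Put $a_{k+1}=1-\sum_{j\le k}a_j$ and $z_{k+1}=0$. Let $N\in\{1,\dots,l\}^{k+1}$ list the numbers of working synapses in its bundles. The map $\Phi(N)=\sum_jN_j(l+1)^j$ is injective. Enumerate the possible vectors as $N^0,\dots,N^{M-1}$ in decreasing order of $\Phi$. With $\theta$ denoting the threshold, define the pulses

$$\pi_{jo}(\tau)=\frac{\theta\,(l+1)^j}{\Phi(N^o)}+\frac{a_j\,\tau}{N^o_j}\quad\text{for }-3Z\le\tau<3Z,$$

and $\pi_{jo}=0$ elsewhere. A synapse from child $j$ has the response $\sum_{o,o'=0}^{M-1}\pi_{jo}(\tau-P_so+P_{s-1}o')$. A synapse in bundle $k+1$ has only the terms with $o'=0$.

All pulses arrive in disjoint *slots*, of radius $4Z$, around the times $P_{s-1}q+P_so$ with $q\in\mathbb Z$ and $0\le o<M$. Whatever the offsets of the children, each bundle has at most one pulse in each slot, and exactly one if $q=0$. At time $\tau$ relative to the center of slot $(q,o)$ the potential is

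$$\theta\,\frac{\Phi(N')}{\Phi(N^o)}+\sum_j\frac{N'_j}{N^o_j}\,a_j(\tau-z_j),\tag{3.1}$$

where $N'_j=N_j$ if the pulse of bundle $j$ is on, and $N'_j=0$ otherwise.

The second term is bounded independently of $\theta$. So for large $\theta$ the neuron cannot fire while $\Phi(N')<\Phi(N^o)$. This inequality holds in all slots with $q\ne0$, since there $N'_{k+1}=0$. It holds in the slots with $q=0$ that precede the one with $N^o=N$. It also holds in that slot whenever some pulse is off. When all pulses are on, (3.1) equals $\theta+\tau-z$ there. They are all on at $\tau=z$, so the neuron fires at $P_so+z$.

An output neuron with threshold 1 removes the last offset and applies $\sigma$. Its bundle from the root has response 1 on the intervals $[-P_ho',-P_ho'+3Z)$ for $0\le o'<M$, and 0 elsewhere. Of the resulting pulses only $[z,z+3Z)$ can meet $[-1,1]$, and it ends after time 1. Its bundle from the reference has response $-l$ from a time before all pulses until $-1$, response 0 on $[-1,1)$, and response 1 afterwards. So the neuron fires at $\sigma(z)$.

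There are $O(n^2kl)$ synapses, each with $O(M^2)$ breakpoints. ∎

With $k=\lceil n^{1/d}\rceil$ and $\delta=1/2$ we get $\ln S=O(n^{1/d}\log\log n+\log n)$ at duration $d+1$. This should be compared with the term $p\,m^{1/d}/20$ in (2.2) at duration $d$.

Call a sequence of Hopfield nets *dense* if, for some constant $C$, all weights have absolute value at most $n^C$, and some unit has $n^{1-o(1)}$ weights of absolute value at least $n^{-C}$. For example, the Hebb rule with an odd number of at most $n$ binary patterns gives a dense net, since every off-diagonal weight is an odd multiple of $1/n$.

**Corollary 3.3** *Fix $p\in(0,1/2]$, a dense sequence of Hopfield nets and a constant $C'\ge7$. Consider piecewise linear networks of size at most $n^{C'}$ and error probability $\delta\in[1/n,1/2]$, with $c$ chosen freely. As $n\to\infty$, the least duration of an emulation with precision $2^{-b}$ is*

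$$\Theta\Big(1+\min\Big\{\frac{b}{\log n},\ \frac{\log n}{\log\log n}\Big\}\Big).$$

*For $b\ge\log^2n$, and for exact emulation, it is $(1+o(1))\log n/\log\log n$. The latter duration is achieved with size $n^{2+o(1)}$.*

**Proof:** Apply (2.2) with $m=n^{1-o(1)}$, $\gamma=n^{-O(1)}$ and $\ln S=O(\log n)$. It gives $d\ge(1-o(1))\log n/\log\log n$ or $b=O(d\log n)$. This proves both lower bounds.

Theorem 3.2 with $k=\lceil\log n/(\log\log n)^2\rceil$ gives exact emulation with size $n^{2+o(1)}$ and duration $(1+o(1))\log n/\log\log n$. For $b\le\log^2n$ we can also use Theorem 3.1(b) with ramp responses and $h=\lceil\log(2n\Lambda2^b)/\log n\rceil$. Then $M\le n$, the size is $O(n^6\log^3n)$, and the duration is $O(1+b/\log n)$. ∎

If postsynaptic potentials are only known to start linearly, take $\delta=1/n$ and $k=\lceil\log n/\log\log n\rceil$ in Theorem 3.1(a). This gives arbitrary precision with $n^{2+o(1)}$ synapses in $(2+o(1))\log n/\log\log n$ delays. The choice $k=2$ needs only $O(n^2\log^2n)$ synapses and takes $O(\log n)$ delays.

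## 4 Conclusions

The emulation of Maass and Natschläger has three properties at once: polynomial size, constant time per step, and arbitrary precision at fixed size. We have shown that for dense Hopfield nets, single-spike networks of fixed order cannot keep all three once synapses fail with a constant probability. Neither multiple synapses nor auxiliary neurons change this. Size and precision can be kept, and for piecewise linear potentials the optimal price is $(1+o(1))\log n/\log\log n$ synaptic delays per step.

The lower bound concerns the precision of an analog step. It does not conflict with the fast recall of binary patterns seen in their simulations, for which low precision is enough. The constructions treat synaptic failure as the only source of noise, and timing jitter would limit their precision. It remains open whether the factor 2 in Theorem 3.1(a) can be removed when only the initial linear segments of the potentials are used.

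## Appendix A

Call a set or function *definable* if it has a first-order definition, with real parameters, in the ordered field of reals with the exponential function. This structure is o-minimal [Wilkie, 1996]. We use two consequences [van den Dries, 1998, Chapters 3 and 7].

(i) Given finitely many definable subsets of a cube and definable functions on them, the cube splits into a null set and finitely many open cells. Each cell lies inside or outside each subset, and the functions are $C^1$ on the cells in their domains.

(ii) In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

Each piece of a response function is a real exponential polynomial. By induction over the windows, the firing times are the unique solution of the finite system (2.1). Hence they are definable, jointly in $x$ and the real parameters of the network.

The *marks* of a neuron $v$ are the times $t_{u(e)}+\beta$, where $e$ enters $v$, its source fires, and $\beta$ is a breakpoint of $f_e$. Failed synapses are included.

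**Proof of Lemma 2.2:** Fix one of the finitely many patterns $B$. Let $v$ fire in $W_s$, and let $P$ be its potential. Since $\theta_v>0$, there is a last mark $t_v^*\le t_v$. Its source fires no later than $t_v-1$, hence before $W_s$.

If $t_v>t_v^*$, then near $t_v$ the function $P-\theta_v$ solves a linear differential equation of order $D+1$, and it is negative just before $t_v$. So it has a zero of some order $\mu\in\{1,\dots,D\}$ at $t_v$.

By (i), almost every $x$ has a neighborhood on which all firing times are $C^1$ and the following are constant: the set of neurons that fire, the position of each $t_v$ among its marks, and the orders $\mu$.

If $t_v=t_v^*$, this equality holds throughout the neighborhood, and $v$ is of type (a). Otherwise $P^{(\mu-1)}(t_v)$ is constant as a function of $x$. Differentiation gives

$$\sum_eB_e\,f_e^{(\mu)}(t_v-t_{u(e)})\,(g_v-g_{u(e)})=0.$$

Only sources that fire before $W_s$ contribute. The coefficient of $g_v$ is $P^{(\mu)}(t_v)\ne0$, so we can solve for $g_v$.

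No mark lies in $(t_v^*,t_v]$. For a solution $f$ of $\chi_v(d/d\tau)f=0$, the value $f^{(\mu)}(\tau+t_v-t_v^*)$ is a linear combination of $f(\tau),\dots,f^{(D-1)}(\tau)$, with coefficients that depend neither on $f$ nor on $\tau$. This gives (2.3). ∎

**Proof of Lemma 2.3:** On the cube $[-\rho,\rho]^n$ the correct output is $w\cdot x$. Let $y$ be the actual output. Fix $B$, a number $\zeta>0$, and a line through the cube parallel to the $j$-th axis. Let $X$ be the set of points of this line in the cube at which the output neuron fires before $W_{d+1}$, $y$ is locally $C^1$ along the line, and $|\partial_jy-w_j|>\zeta$. We claim that, up to finitely many points, $X$ is a union of at most $K$ intervals.

For given $S$ and $D$ there are finitely many combinatorial types of networks. For each type, the sets $X$ form a definable family in all remaining parameters. So the claim follows from (ii).

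For piecewise linear networks we count directly. Suppose that on an open interval of the line, the set of neurons firing before $W_s$ is fixed and their firing times are affine. Their at most $S$ marks and the end of $W_s$ are then affine functions of the position. Cut the interval at the isolated points where two of these agree. This leaves at most $S^2$ intervals.

On each of them, a neuron's marks divide the time up to the end of $W_s$ into stretches on which its potential is affine in position and time. Cut again at the isolated points where the value at either end of a stretch equals the threshold. For all neurons together this takes at most $2S$ points per interval.

On each of the resulting at most $S^4$ intervals, a neuron that has not yet fired does one of three things. It stays silent in $W_s$, or it fires at a fixed mark, or it crosses its threshold inside a fixed stretch. Its firing time is affine in the last two cases. After $d$ windows we have at most $S^{4d}$ intervals, which proves the claim with $K=S^{4d}$.

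On each interval of $X$, the function $y-w\cdot x$ has slope of constant sign and of absolute value greater than $\zeta$. So $|y-w\cdot x|\le\varepsilon$ holds only on a part of length at most $2\varepsilon/\zeta$.

Take $\zeta=4nK\varepsilon/\rho$, and choose $x$ uniformly from the cube. For each $j$, the probability that the output is correct while $|\partial_jy-w_j|>\zeta$ is at most $K\varepsilon/(\zeta\rho)=1/(4n)$. Hence with probability at least $1/4$ over $x$ and $B$, the output is correct and

$$\|g_{\rm out}-w\|_2\le\sqrt n\,\zeta<KS^3\varepsilon/\rho .$$

Almost every $x$ is regular, so some regular $x$ attains this probability over $B$ alone. ∎
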